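\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,geometry,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Radon}{\mathcal{R}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Emp}{\widehat{\mathcal{E}}}
\numberwithin{equation}{section}

\title{Exact learning curves of weight decay for classification problems with $RBV^2$ decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study wide ReLU networks that learn a horizon function from $m$ noiseless, uniformly distributed samples by minimizing the hinge loss with weight decay. For two families of decision boundaries, we determine the misclassification error up to logarithmic factors, simultaneously for all regularization parameters below a constant. If the boundary is any non-affine finite shallow ReLU network, then the best error is $m^{-2/3}$, in every dimension $d\ge5$. In high dimensions, this is almost the square of the worst-case rate $m^{-(d+2)/(3d)}$ for $RBV^2$ boundaries. In contrast, on a family that contains infinitely differentiable convex boundaries, no value of the parameter improves on the worst-case rate. The upper and lower bounds hold for each individual boundary and for every global minimizer.
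\end{abstract}

\section{Introduction}

Neural networks (NNs) can learn certain discontinuous classifiers at rates whose exponents stay bounded away from zero as the dimension grows. The basic example is a horizon function, which labels a point $x=(u,z)\in\R^{d-1}\times\R$ according to whether it lies above or below the graph of a function $f$. Lerma-Pineda, Petersen, Frieder, and Lukasiewicz \cite{LPFL} treated boundaries $f$ in the Radon bounded variation space $RBV^2$. They minimize the hinge loss over NNs of a prescribed size. Written for a boundary function of $d-1$ variables, their error bound from $m$ samples is $m^{-\beta+o(1)}$, where
\[
  \beta\coloneqq\frac{d+2}{3d}=\frac13+\frac{2}{3d}.
\]

The space $RBV^2$ is of interest because its seminorm is the penalty that weight decay imposes on a wide shallow NN \cite{Ongie,PN}. However, the estimator of \cite{LPFL} does not use weight decay, and its bound concerns the hardest boundary in a ball. This leaves two questions open. How fast does a wide NN trained with weight decay learn a \emph{given} boundary? And which boundaries does it learn faster than the worst case? The influence of the regularity of the boundary is examined in \cite{LPFL} by numerical experiments.

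We study both questions for the architecture of \cite{LPFL} and the distribution used in its experiments. The points $x_1,\dots,x_m$ are independent and uniform on the cylinder $B\times[-2,2]$, where $B$ is the unit ball of $\R^{d-1}$. Their labels are $y_i=\sign(z_i-f(u_i))$, where $|f|\le1$. The learner outputs the sign of $F(u,z)=az-G(u)$, where $a\in\R$ and the shallow NN $G$ minimize
\begin{equation}\label{eq:objective}
  \frac1m\sum_{i=1}^m\max\{0,1-y_iF(x_i)\}+\lambda\bigl(|a|+RTV^2(G)\bigr).
\end{equation}
Here $RTV^2$ is the seminorm of $RBV^2$. This is training with weight decay at any width larger than $m$; see Remark \ref{rem:finite}. We call such an $F$ a \emph{$\lambda$-minimizer} and write $\err(F)$ for its probability of misclassification.

\subsection{Our contribution}

We write $X\approx Y$ if $X/Y$ and $Y/X$ are bounded by a fixed power of $\log m$.

\paragraph*{Polyhedral boundaries:} We call $f$ \emph{polyhedral} if it is a finite shallow ReLU NN that is not affine on $B$. There is no further condition on the number, signs, or positions of its neurons.

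\begin{theorem}\label{thm:poly}
Let $d\ge5$ and let $f$ be polyhedral. There is $\lambda_0>0$ such that, with probability tending to one as $m\to\infty$, for all $\lambda\in(0,\lambda_0]$ every $\lambda$-minimizer $F$ satisfies
\[
 \err(F)\approx
 \begin{cases}
  \lambda, & m^{-2/3}\le\lambda\le\lambda_0,\\
  m^{-2/3}\,(\lambda m^{2/3})^{-(d-2)/4}, & m^{-2\beta}\le\lambda\le m^{-2/3},\\
  m^{-\beta}, & 0<\lambda\le m^{-2\beta}.
 \end{cases}
\]
In particular, the smallest error over $\lambda\in(0,\lambda_0]$ is $\approx m^{-2/3}$.
\end{theorem}

The choice $\lambda=m^{-2/3}$ requires no knowledge of $f$ or $d$, and in high dimensions it almost doubles the exponent $\beta$. By Proposition \ref{prop:apriori}, the same choice guarantees the exponent $1/3$ for every $RBV^2$ boundary. The optimum is narrow: dividing $\lambda$ by $m^{4/(3d)}$ removes the entire improvement.

The exponent $2/3$ cannot be exceeded, even if $\lambda\le\lambda_0$ is chosen with knowledge of $f$ and of the sample. This limit is caused by the penalty. Indeed, by the Vapnik--Chervonenkis (VC) bound, any NN of fixed width that classifies the sample correctly has error $\mathcal O(m^{-1}\log m)$.

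\paragraph*{Round boundaries:} We call $f$ \emph{round} if it is a superposition of neurons with a nonnegative density, where the density is bounded below on hyperplanes passing near the center of $B$ and vanishes on those nearly tangent to $B$; see Definition \ref{def:boundaries}. A smooth density gives a convex $C^\infty$ boundary.

\begin{theorem}\label{thm:round}
Let $d\ge5$ and let $f$ be round. There is $\lambda_0>0$ such that, with probability tending to one as $m\to\infty$, for all $\lambda\in(0,\lambda_0]$ every $\lambda$-minimizer $F$ satisfies
\[
 \err(F)\approx\lambda+\bigl(m\cdot\min\{\lambda^{-1/2},m^{\beta}\}\bigr)^{-\frac{d+2}{4d+2}}.
\]
In particular, the smallest error over $\lambda\in(0,\lambda_0]$ is $\approx m^{-\beta}$.
\end{theorem}

Thus one fixed $C^\infty$ boundary is as hard for weight decay as the whole $RBV^2$ ball, whereas every polyhedral boundary is polynomially easier. The two theorems have a common proof, with the following steps.
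\begin{enumerate}
 \item A minimizer has the form $F=R(z-f(u))+g(u)$ with $R\approx\min\{\lambda^{-1/2},m^\beta\}$, and its error is $\approx\|g\|_{L^1}/R$.
 \item About $m/R$ samples lie within distance $1/R$ of the boundary. As functions of $u$, their labels are independent fair signs. Hence $g$ has noise to fit, although the labels are noiseless.
 \item We construct competitors that lower the objective, either by shrinking $f$ or by fitting these signs. For a round boundary, the fit costs almost no additional penalty. For a polyhedral boundary, dual certificates at all scales show that it has a cost.
 \item We show that a function $g$ with too small an $L^1$ norm cannot lower the objective as much as the competitors do, even if it has spikes at the samples. The same inequality gives the upper bound.
 \item Near $\lambda=m^{-2/3}$, this comparison is too coarse. There we use the optimality condition for the linear part of $G$ and the transience of a random walk.
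\end{enumerate}

\paragraph*{Scope:} The results concern global minimizers, and the constants and powers of $\log m$ depend on $d$ and $f$. As in the construction of \cite{LPFL}, the neurons of $G$ do not receive the coordinate $z$. We do not prove the corresponding curves for a fully connected first layer.

\subsection{Related work}

\paragraph*{Learning of decision boundaries:} Rates for hinge-loss minimization over NNs of controlled size are given in \cite{KOK,PV,LPFL}, and Barron boundaries were introduced in \cite{CPV}. The entropy criterion of \cite{PV} and the estimates of \cite{SX} identify $\beta$ as the minimax exponent of an $RBV^2$ ball. Minimax lower bounds do not determine the error at a fixed target, and the upper bounds of \cite{LPFL} do not improve when the target is simple.

\paragraph*{Weight decay and margins:} Upper bounds for norm-penalized shallow NNs appear in \cite{Bach,PN}, and for the maximum-margin limit $\lambda\to0$ in \cite{Wei}. Ardeshir, Hsu, and Sanford \cite{AHS} showed that minimum-norm interpolation is statistically suboptimal for parities. The closest earlier work in spirit is that of Paccolat, Spigler, and Wyart \cite{PSW}. By scaling arguments about the band of samples near the boundary, they predict the exponent $(d-1+\xi)/(3d-3+\xi)$ for maximum-margin kernel classifiers whose kernel has a singularity of order $\xi\in(0,2)$. Formally setting $\xi=3$ gives $\beta$, the exponent at the unregularized end of our curves.

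\paragraph*{Learning curves in regression:} Saturation and complete learning curves are known for kernel regression; see, for example, \cite{LZL,LLXH}. Scaling laws for regularized quadratic NNs are studied in \cite{Gir}. In one dimension, total variation penalties adapt to a small number of knots \cite{GLCS}. Dual certificates are a standard tool in sparse recovery \cite{CFG,DP}, and they were applied to ReLU teacher networks in \cite{AS}. Our use of the optimal value to bound the error from below is inspired by \cite{Cha}. We are not aware of earlier matching bounds along the regularization path of a ReLU classifier.

\subsection{Structure of the paper}

Section \ref{sec:NN} defines the estimator and the two families of boundaries. Section \ref{sec:RBV} contains three deterministic lemmas on $RBV^2$. In Section \ref{sec:upper}, we prove bounds valid for every $RBV^2$ boundary. Theorems \ref{thm:poly} and \ref{thm:round} are proved in Section \ref{sec:curves}.

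\section{Neural networks and weight decay}\label{sec:NN}

Throughout, $n\coloneqq d-1\ge4$. We denote the uniform probability measures on $B\subset\R^n$ and on $B\times[-2,2]$ by $\omega$ and $\mu$, and the norm of $L^p(\omega)$ by $\|\cdot\|_p$. Let $\varrho(s)=s_+=\max\{0,s\}$ and $\Theta\coloneqq\Sph^{n-1}\times[-1,1]$. For $\theta=(w,b)$, put $\varrho_\theta(u)\coloneqq\varrho(w^\top u-b)$.

\begin{definition}
A finite signed measure $\nu$ on $\Theta$ \emph{represents} $G\colon B\to\R$ if $G-\int\varrho_\theta\,d\nu(\theta)$ is affine on $B$. The space $RBV^2$ consists of the functions that have a representation. We write $[G]$ for the smallest total variation $\|\nu\|$ of a representation of $G$.
\end{definition}

The minimum is attained by weak-$*$ compactness. By \cite[Lemma 2]{PN}, $[G]$ is the seminorm $RTV^2(G)$ on the ball.

\begin{definition}
Let $\ell(s)\coloneqq(1-s)_+$. For $F(u,z)=az-G(u)$ with $a\in\R$ and $G\in RBV^2$, set
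\[
 \Omega(F)\coloneqq|a|+[G],\qquad \Emp(F)\coloneqq\frac1m\sum_{i=1}^m\ell(y_iF(x_i)).
\]
A \emph{$\lambda$-minimizer} is a minimizer of $\Emp+\lambda\Omega$ over all such $F$.
\end{definition}

\begin{remark}\label{rem:finite}
Consider finite NNs $G(u)=\sum_{j=1}^Nv_j\varrho(w_j^\top u-b_j)+c^\top u+c_0$. Realize $az$, up to a constant, by one neuron $v_0\varrho(w_0z-b_0)$ that is active on $[-2,2]$. Apart from a final clipping, these are the functions used in the proof of \cite[Theorem 4.3]{LPFL}. As in \cite{PN}, weight decay is the penalty $\frac12\sum_{j=0}^N(v_j^2+|w_j|^2)$, which is at least $\Omega(F)$. Conversely, by Carath\'eodory's theorem, every $G\in RBV^2$ agrees at $u_1,\dots,u_m$ with a NN that has $m+1$ neurons and penalty at most $[G]$. Hence, for $N>m$, every global minimizer of the hinge loss with weight decay is a $\lambda$-minimizer.
\end{remark}

\begin{definition}\label{def:boundaries}
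A function $f$ is \emph{polyhedral} if it is represented by a nonzero measure with finitely many atoms $\theta_j=(w_j,b_j)$, where $|b_j|<1$ and the hyperplanes $\Sigma_j=\{w_j^\top u=b_j\}$ are distinct. In this case, we set
\[
 \delta(\theta)\coloneqq\min_j\min\{|\theta-\theta_j|,|\theta+\theta_j|\}.
\]
A function $f$ is \emph{round} if it is represented by an integrable density $p\ge0$ and there are $p_0>0$ and $0<b_*\le b^*<1$ such that $p(w,b)\ge p_0$ for $|b|\le b_*$ and $p(w,b)=0$ for $|b|>b^*$. In this case, there are no hyperplanes $\Sigma_j$, and we set $\delta\equiv\infty$.
\end{definition}

Every non-affine finite shallow NN is polyhedral, because neurons with the same hyperplane can be merged modulo affine functions. For polyhedral $f$, we put $b_*\coloneqq1/2$.

We always assume $|f|\le1$ and write
\[
 t(x)\coloneqq z-f(u),\qquad y(x)\coloneqq\sign t(x),\qquad t_i\coloneqq t(x_i),\qquad \err(F)\coloneqq\mu(yF\le0).
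\]
Given $u$, the variable $t$ has density at most $1/4$, with equality on $[-1,1]$. In particular, conditionally on $|t_1|,\dots,|t_m|$, the pairs $(u_i,y_i)$ with $|t_i|\le1$ are independent and uniform on $B\times\{\pm1\}$.

Let $L\coloneqq\log m$, and let $m$ be large. We write $X\lesssim Y$ for $X\le CY$ and $X\lessapprox Y$ for $X\le L^CY$. The corresponding two-sided relations are $\asymp$ and $\approx$. Constants may depend on $d$ and $f$, but not on $m$, $\lambda$, or the minimizer. ``With high probability'' means with probability tending to one, and a \emph{dyadic} number is an integer power of $2$.

\section{Properties of \texorpdfstring{$RBV^2$}{RBV2} functions}\label{sec:RBV}

\subsection{A bump function}

Our competitors are sums of translates and dilates of one function, whose representation we need explicitly.

\begin{lemma}\label{lem:bump}
There are a smooth function $\psi$, supported in the interior of $B$ and satisfying $|\psi|\le\psi(0)=1$, and a smooth function $q$ with $\int_\R q=0$ and $|q(s)|+|q'(s)|\lesssim(1+|s|)^{-5n}$, such that for all $o\in\R^n$ and $r>0$,
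\begin{equation}\label{eq:bump}
 \psi\Bigl(\frac{u-o}r\Bigr)=\int_{\Sph^{n-1}}\int_\R\varrho(w^\top u-b)\,r^{-2}q\Bigl(\frac{b-w^\top o}r\Bigr)\,db\,dw.
\end{equation}
\end{lemma}

\begin{proof}
Take a nonzero radial $\psi_0\in C_c^\infty(\{|u|<1/2\})$. Put $\psi_1=\Delta^{5n}\psi_0$, where $\Delta$ is the Laplacian, and $\psi=(\psi_1*\psi_1)/\int\psi_1^2$. The Cauchy--Schwarz inequality gives $|\psi|\le\psi(0)=1$. By Fourier inversion in polar coordinates, $\psi(u)=\int\chi(w^\top u)\,dw$, where $\widehat\chi(\xi)$ is a constant multiple of $|\xi|^{n-1}\widehat\psi(\xi e_1)$. Since $\widehat\psi$ vanishes to order $20n$ at zero, $\widehat\chi$ has $5n$ continuous, rapidly decreasing derivatives. Thus $\chi$ and each of its derivatives are $\mathcal O((1+|s|)^{-5n})$. With $q=\chi''$, we have $\int q=0$ and $\chi(s)=\int\varrho(s-b)q(b)\,db$. Translation and dilation give \eqref{eq:bump}.
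\end{proof}

The part of \eqref{eq:bump} with $|b|>1$ is affine on $B$. So the restriction of the density to $\Theta$ is a representation.

\subsection{Lower bounds for the seminorm}

For $R>0$ and $g\in RBV^2$, define the change of penalty
\[
 P_R(g)\coloneqq[Rf-g]-R[f].
\]
The next lemma bounds this quantity from below. For polyhedral $f$, it also controls how much mass can move away from the neurons of $f$, at every scale $r$.

\begin{lemma}\label{lem:cert}
\begin{enumerate}
 \item[(a)] If $f$ is polyhedral or round, then the measure in Definition \ref{def:boundaries} has total variation $[f]$, and $P_R(g)\ge-C\|g\|_1$.
 \item[(b)] If $f$ is polyhedral, there is a dyadic $h_0\le1$ with the following property. For each $0<r\le h_0$, there is a set $A_r\subset B$ with $\omega(A_r)\lesssim r$ such that every minimal representation $\nu$ of $Rf-g$ satisfies
 \[
  \int\min\{1,\delta(\theta)^2/r^2\}\,d|\nu|(\theta)\lesssim P_R(g)_++r^{-2}\int_{A_r}|g|\,d\omega.
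 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be smooth and supported in the interior of $B$, and let $\Radon\Psi(\theta)$ be its integral over the hyperplane of $\theta$. Since $\Delta\varrho_\theta$ is the surface measure of this hyperplane, we have $\int G\,\Delta\Psi\,du=\int\Radon\Psi\,d\nu$ whenever $\nu$ represents $G$. Let $\nu_f$ be the measure in Definition \ref{def:boundaries}, and suppose that
\begin{equation}\label{eq:certcond}
 |\Radon\Psi|\le1,\qquad\int\Radon\Psi\,d\nu_f=\|\nu_f\|.
\end{equation}
Then $[f]=\|\nu_f\|$. Moreover, for a minimal representation $\nu$ of $Rf-g$,
\begin{equation}\label{eq:certineq}
 0\le\int(1-|\Radon\Psi|)\,d|\nu|\le\|\nu\|-\int\Radon\Psi\,d\nu=P_R(g)+\int g\,\Delta\Psi\,du.
\end{equation}
So any $\Psi$ satisfying \eqref{eq:certcond} proves (a).

If $f$ is round, take an even $\kappa\in C_c^\infty(-1,1)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-b^*,b^*]$. Define the Schwartz function $\Psi$ by $\widehat\Psi(\xi)=\widehat\kappa(|\xi|)$. By the Fourier slice theorem, $\Radon\Psi(w,b)=\kappa(b)$. A Schwartz function whose Radon transform vanishes for $|b|>b'$ is supported in $\{|u|\le b'\}$ \cite[Chapter I]{Hel}. Hence $\Psi$ is admissible.

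Now let $f$ be polyhedral. For each $j$, choose a closed ball $B_j$ in the interior of $B$, centered on $\Sigma_j$ and disjoint from the other hyperplanes. Use orthonormal coordinates $(s,v)\in\R\times\R^{n-1}$ with origin at its center and $\Sigma_j=\{s=0\}$. Fix a smooth $\kappa$ with $\kappa(0)=1$ and $0\le\kappa(s)\le(1-s^2)_+$. Fix also a smooth radial probability density $\pi$ on $\R^{n-1}$ with sufficiently small support. For small $r$, the function $\Psi_j(s,v)\coloneqq\kappa(s/r)\pi(v)$ is supported in $B_j$. Set
\[
 \Psi\coloneqq\sum_j\sign(\nu_f(\{\theta_j\}))\,\Psi_j,
\]
and let $A_r$ be its support. Then $\omega(A_r)\lesssim r$, $|\Delta\Psi|\lesssim r^{-2}$, and $\Radon\Psi(\theta_j)=\sign\nu_f(\{\theta_j\})$.

Let $\varepsilon>0$ be a small constant. Suppose first that $\theta$ is within $\varepsilon$ of $\pm\theta_j$. Its hyperplane misses all $B_l$ with $l\ne j$, and it has an equation $s=\alpha_0+\alpha^\top v$ with $|(\alpha_0,\alpha)|\asymp\delta(\theta)$. We have $|\alpha_0+\alpha^\top v|\gtrsim\delta(\theta)$ on a set of $\pi$-measure bounded below. With $\zeta\coloneqq\min\{1,\delta(\theta)^2/r^2\}$, it follows that
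\[
 |\Radon\Psi(\theta)|=\sqrt{1+|\alpha|^2}\int\kappa\Bigl(\frac{\alpha_0+\alpha^\top v}r\Bigr)\pi(v)\,dv\le1-c\zeta+|\alpha|^2.
\]
Since $|\alpha|^2\lesssim\max\{r^2,\varepsilon^2\}\zeta$, this is at most $1-c\zeta/2$ when $\varepsilon$ and $r$ are small.

Suppose next that $\delta(\theta)>\varepsilon$, with $\varepsilon$ now fixed. For small $r$ and each $j$, the hyperplane of $\theta$ either misses the support of $\Psi_j$ or makes an angle with $\Sigma_j$ that is bounded below. Thus $|\Radon\Psi(\theta)|\le Cr\le1/2$. In both cases, $1-|\Radon\Psi|\gtrsim\min\{1,\delta^2/r^2\}$. Hence \eqref{eq:certcond} holds, and \eqref{eq:certineq} gives (b).
\end{proof}

For round $f$, we put $h_0\coloneqq1$.

\subsection{Approximation by piecewise affine functions}

The hyperplanes $\Sigma_j$ divide $B$, up to a null set, into finitely many convex regions. Given $0<h\le h_0$, choose a maximal $h$-separated set in each region, and divide the region into the corresponding Voronoi cells. Each cell is convex and has diameter at most $2h$. By convexity of the region, it also contains a ball of radius $ch$. Let $\Pi_h$ be the orthogonal projection in $L^2(\omega)$ onto the functions that are affine on every cell. Let $(e_l)_l$ be an orthonormal basis of its range such that each $e_l$ is supported in one cell.

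\begin{lemma}\label{lem:proj}
We have $\|e_l\|_\infty\lesssim h^{-n/2}$ and $\sum_l|\langle g,e_l\rangle|\lesssim h^{-n/2}\|g\|_1$. Moreover, with $r=\min\{h,\delta(\theta)\}$,
\[
 \|\varrho_\theta-\Pi_h\varrho_\theta\|_2\lesssim r^{3/2},\qquad\|\varrho_\theta-\Pi_h\varrho_\theta\|_\infty\lesssim r.
\]
\end{lemma}

\begin{proof}
The first bound follows from the shape of the cells and the equivalence of norms on affine functions. Each cell carries $n+1$ basis functions. This gives the second bound and shows that $\Pi_h$ is bounded on $L^\infty$, uniformly in $h$.

For the last two bounds, it therefore suffices to find a function in the range of $\Pi_h$ that differs from $\varrho_\theta$ by $\mathcal O(r)$, and only on a set of measure $\mathcal O(r)$. If $r=h$, replace $\varrho_\theta$ by zero on the cells that meet its hyperplane. If $r=|\theta\mp\theta_j|$, take $(w^\top u-b)\Ind\{\pm(w_j^\top u-b_j)>0\}$. This function differs from $\varrho_\theta$ only where $w^\top u-b$ and $\pm(w_j^\top u-b_j)$ have opposite signs. There, both have modulus at most $2r$.
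\end{proof}

\section{Upper bounds for arbitrary decision boundaries}\label{sec:upper}

In this section, we determine the slope of a minimizer and reduce its error to an $L^1$ norm. Put
\[
 R_\lambda\coloneqq\min\{\lambda^{-1/2},m^\beta\},\qquad\text{and note that}\quad\beta=\frac{n+3}{3n+3}<\frac12.
\]

\begin{proposition}\label{prop:apriori}
Let $f\in RBV^2$. There is $\lambda_0\in(0,1]$ such that, with high probability, for all $\lambda\le\lambda_0$ every $\lambda$-minimizer has the form $F=Rt+g(u)$ with $2\le R\le\sqrt m$ and
\[
 R\approx\Omega(F)\approx R_\lambda,\qquad\err(F)\approx\frac{\|g\|_1}R\lessapprox\frac1{R_\lambda}.
\]
\end{proposition}

The proof is a margin argument based on three known results.
\begin{itemize}
 \item Every $G\in RBV^2$ is within $C[G]N^{-(n+3)/(2n)}$, uniformly on $B$, of the sum of an affine function and $N$ neurons \cite[Theorem 3]{Sie}. This goes back to \cite{Mat}; see also \cite[Proposition 3.9]{LPFL}.
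 \item In fixed dimension, shallow ReLU NNs with $N\ge2$ neurons have VC dimension $\mathcal O(N\log N)$ \cite{BHLM}.
 \item Let $\mu_m$ be the empirical measure. For a class of sets of VC dimension $V\ge1$, with probability at least $1-m^{-2}$, all its members satisfy $\mu(A)\le2\mu_m(A)+CVL/m$ and $\mu_m(A)\le2\mu(A)+CVL/m$ \cite[Theorem 5.1]{BBL}.
\end{itemize}
By the last result, with high probability all intervals $I$ satisfy
\begin{equation}\label{eq:count}
 \#\{i:|t_i|\in I\}\le m|I|+CL,\qquad\#\{i:|t_i|\in I\}\ge\tfrac14m|I\cap[0,1]|-CL.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:apriori}]
\emph{Step 1: a function with zero loss.} Let $J\coloneqq\{i:|t_i|\le2m^{-\beta}\}$ and $k\coloneqq m^{1-\beta}$. For $i\in J$, let $r_i$ be the minimum of $1$ and $\frac12\min_{j\in J\setminus\{i\}}|u_i-u_j|$. Define
\[
 \phi(u)\coloneqq\sum_{i\in J}y_i\,\psi\Bigl(\frac{u-u_i}{r_i}\Bigr).
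\]
The summands have disjoint supports, so $|\phi|\le1$ and $\phi(u_i)=y_i$ for $i\in J$. Hence $F_*\coloneqq m^\beta t+\phi$ has $\Emp(F_*)=0$.

Given $x_i$ with $i\in J$, the probability that $r_i<r$ is $\lesssim kr^n$. Since $n>3$, the conditional mean of $r_i^{-3}$ is $\lesssim k^{3/n}$. We bound $[\phi]$ by a multiple of the $L^2$ norm of the density given by \eqref{eq:bump}. Averaging over the independent signs $y_i$ removes the cross terms, so
\[
 \EE\,[\phi]^2\lesssim\EE\sum_{i\in J}r_i^{-3}\lesssim k^{1+3/n}=m^{2\beta}.
\]
Thus $\Omega(F_*)\le Lm^\beta$ with high probability.

\emph{Step 2: loss and penalty of a minimizer.} If $\lambda\ge m^{-2\beta}$, we compare $F$ with $R_\lambda t$. By \eqref{eq:count}, $\Emp(F)+\lambda\Omega(F)\lesssim\sqrt\lambda$. If $\lambda<m^{-2\beta}$, we compare $F$ with $F_*$. In both cases,
\[
 \Omega(F)\lesssim LR_\lambda,\qquad\Emp(F)\lesssim\sqrt\lambda+Lm^{-\beta}.
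\]

\emph{Step 3: a margin bound.} Approximate $F$ uniformly within $1/4$ by a NN $\widetilde F$ with $N\lesssim(LR_\lambda)^{2n/(n+3)}$ neurons. Then
\[
 \{yF\le1/4\}\subset\{y\widetilde F\le1/2\}\subset\{yF\le3/4\},
\]
and the last set has empirical measure at most $4\Emp(F)$. The middle sets form a class of VC dimension $\mathcal O(N\log N)$. With a union bound over $N\le m$, we obtain
\begin{equation}\label{eq:margin}
 \err(F)\le\mu(yF\le1/4)\lesssim\Emp(F)+\frac{NL^2}m\lessapprox\frac1{R_\lambda}.
\end{equation}
The last step uses $R_\lambda^{1+2n/(n+3)}=R_\lambda^{1/\beta}\le m$. The same estimate gives $\mu(yF\le1/4)\le C\sqrt{\lambda_0}+o(1)$, which is below $1/32$ if $\lambda_0$ is small.

\emph{Step 4: conclusion.} Write $F=az-G=Rt+g$ with $R=a$ and $g=af-G$. For each $u$, we have $yg(u)\le0$ on one side of the boundary, and there $yF\le R_+|t|$. Therefore
\[
 \mu(yF\le1/4)\ge\tfrac14\min\{1,1/(4R_+)\}.
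\]
By Step 3, $R\ge2$ and $R\gtrapprox R_\lambda$. Also $R\le\Omega(F)\lessapprox R_\lambda$, so $R\le\sqrt m$.

The learned boundary is the graph of $f-g/R$. Consequently,
\[
 \frac14\int\min\{1,|g|/R\}\,d\omega\le\err(F)\le\frac{\|g\|_1}{4R}.
\]
In particular, $|g|\le R$ on at least half of $B$. Now $g$ is an affine function plus a function bounded by $C\Omega(F)$. The affine function is thus $\mathcal O(\Omega(F))$ on half of $B$, and hence on all of $B$. So $\|g\|_\infty\lessapprox R$, and the last display gives $\err(F)\approx\|g\|_1/R$.
\end{proof}

\section{Matching upper and lower bounds}\label{sec:curves}

From now on, $f$ is polyhedral or round. We prove both main theorems in the following form. The quantity $K^n$ can be read as the number of directions in which the minimizer fits the random signs near the boundary.

\begin{theorem}\label{thm:main}
With high probability, the following holds for all $\lambda\le\lambda_0$ and all $\lambda$-minimizers $F=Rt+g$. Set
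\[
 k\coloneqq\frac mR,\qquad
 K\coloneqq\begin{cases}\max\{1,Rm^{-1/3}\},&f\text{ polyhedral},\\(mR)^{1/(2n+3)},&f\text{ round},\end{cases}
 \qquad\eta\coloneqq\frac{m\lambda}k+\sqrt{\frac{K^n}k}.
\]
Then $\|g\|_1\approx\eta$.
\end{theorem}

We first introduce some notation and prove two probabilistic lemmas. For $2\le R\le\sqrt m$, $k=m/R$, and a function $\phi$ on $B$, let
\[
 Z_R(\phi)\coloneqq\sum_{i=1}^m\Bigl(\ell\bigl(R|t_i|+y_i\phi(u_i)\bigr)-\ell(R|t_i|)\Bigr),\qquad
 S_R(\phi)\coloneqq\sum_{i:\,R|t_i|<1}y_i\phi(u_i).
\]
If $Rt+g$ is a $\lambda$-minimizer, then $g$ minimizes $Z_R+m\lambda P_R$ over $RBV^2$. Since $\ell$ is affine on either side of $1$, \eqref{eq:count} implies
\begin{equation}\label{eq:competitor}
 Z_R(\phi)\le-S_R(\phi)+C\tau(k\tau+L)\qquad\text{whenever }|\phi|\le\tau\le1.
\end{equation}

\subsection{The samples near the decision boundary}

\begin{lemma}\label{lem:band}
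With high probability, the following hold for all $2\le R\le\sqrt m$.
\begin{enumerate}
 \item[(a)] $|S_R(f)|\lesssim\sqrt{kL}$.
 \item[(b)] $\bigl|\sum_{i:\,R|t_i|<1}y_iu_i\bigr|\gtrsim\sqrt k/L$.
 \item[(c)] For each dyadic $M$ with $L^2\le M^n\le k$, there is a function $\phi=\int_{\Sph^{n-1}\times\R}\varrho_\theta\,p_\phi(\theta)\,d\theta$ with $\int p_\phi=0$ and
 \[
  Z_R(\phi)\le-cM^n,\qquad\sup_\Theta|p_\phi|\lesssim M^{n+3/2}\sqrt{L/k},\qquad\int_{|b|>b_*}|p_\phi|\lesssim M^{2-4n}.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $|t_1|,\dots,|t_m|$, assume \eqref{eq:count}, and order the samples by increasing $|t_i|$. The sum $S_R$ runs over the first $N\asymp k\ge\sqrt m$ samples, whose pairs $(u_i,y_i)$ are independent and uniform. There are at most $m$ values of $N$. Part (a) follows from Hoeffding's inequality and a union bound.

Part (b) is a form of the rate of escape of Dvoretzky and Erd\H{o}s \cite{DE}; we include the argument. The partial sums of $y_iu_i$ form a random walk with steps uniform in $B$. By the local limit theorem, its density at time $j$ is $\lesssim j^{-n/2}$. For large dyadic $N$, put $\rho=2\sqrt N/\log N$. The expected time spent in the ball of radius $2\rho$ during $[N,3N]$ is then $\lesssim N(\rho/\sqrt N)^n$. If the walk visits the ball of radius $\rho$ during $[N,2N]$, then with probability at least $1/2$ it stays in the larger ball for the next $\lfloor\rho^2/2\rfloor$ steps, by Kolmogorov's inequality. Such a visit therefore has probability $\lesssim(\log N)^{2-n}$. The sum of these bounds over dyadic $N\gtrsim\sqrt m$ tends to zero.

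For (c), choose $\asymp M^n$ points $o_j$ with $|o_j|\le b_*/2$ and mutual distances at least $2/M$. The functions $\psi_j(u)\coloneqq\psi(M(u-o_j))$ have disjoint supports in $B$. Put $X_j\coloneqq S_R(\psi_j)$ and $\sigma_j\coloneqq\sign X_j$, with ties broken by fair coins. Define
\[
 \phi\coloneqq\tau\sum_j\sigma_j\psi_j,\qquad\tau\coloneqq c_1\sqrt{M^n/k}.
\]
We have $\EE X_j^2\asymp k/M^n\ge1$ and $\EE X_j^4\lesssim(k/M^n)^2$. H\"older's inequality gives $\EE|X_j|\gtrsim\sqrt{k/M^n}$. Changing one sample changes $\sum_j|X_j|$ by at most $2$. By McDiarmid's inequality, $\sum_j|X_j|\gtrsim\sqrt{kM^n}$ outside an event of probability $e^{-cL^2}$. Since $S_R(\phi)=\tau\sum_j|X_j|$, \eqref{eq:competitor} gives $Z_R(\phi)\le-cM^n$ if $c_1$ is a small constant.

By \eqref{eq:bump}, we may take
\[
 p_\phi(w,b)=\tau M^2\sum_j\sigma_j\,q\bigl(M(b-w^\top o_j)\bigr).
\]
Given the $u_i$, the $X_j$ are independent and symmetric, so the $\sigma_j$ are independent fair signs. A slab of width $1/M$ contains $\mathcal O(M^{n-1})$ of the points $o_j$. Hence $\sum_jq(M(b-w^\top o_j))^2\lesssim M^{n-1}$. The Lipschitz constant of $p_\phi$ is polynomial in $m$. Hoeffding's inequality on a net of $\Theta$ therefore yields $\sup_\Theta|p_\phi|\lesssim\tau M^{(n+3)/2}\sqrt L$ with probability at least $1-m^{-2}$. This is the second bound.

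For $|b|>b_*$, we have $|b-w^\top o_j|\ge|b|/2$, and the decay of $q$ gives the third bound. A union bound over $N$ and $M$ completes the proof.
\end{proof}

\subsection{A uniform deviation bound}

For a set $\mathcal D$ of functions on $B$, let $\mathcal D(T)$ be the set of mixtures of elements of $\mathcal D$ by signed measures of total variation at most $T$.

\begin{lemma}\label{lem:dev}
Let $A,T>0$ and $Q\ge1$. Suppose that all $e\in\mathcal D$ satisfy $\|e\|_2\le1$ and $\|e\|_\infty\le Q$, and that $\mathcal D$ has a $1/m$-net in the uniform norm with at most $m^A$ elements. Let $\varphi(x,v)$ be $1$-Lipschitz in $v$, with $\varphi(x,0)=0$, and suppose that it vanishes unless $|t(x)|$ lies in a set $I$. Then, with probability at least $1-m^{-A}$,
\[
 \sup_{g\in\mathcal D(T)}\Bigl|\sum_{i=1}^m\varphi(x_i,g(u_i))-m\int\varphi(x,g(u))\,d\mu\Bigr|\le C_A\,T\bigl(\sqrt{m|I|}+Q\bigr)L.
\]
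\end{lemma}

\begin{proof}
Let $\epsilon_i$ be independent fair signs. We use symmetrization and the contraction principle for moments \cite[Lemma 6.3 and Theorem 4.12]{LT}. They bound the $L$-th root of the $L$-th moment of the left-hand side by $4T$ times the same quantity for
\[
 \sup_{e\in\mathcal D}\Bigl|\sum_i\epsilon_i\Ind_I(|t_i|)\,e(u_i)\Bigr|.
\]
Passing to the net changes this supremum by at most $1$. Each sum has variance at most $m|I|$, and its terms are bounded by $Q$. Bernstein's inequality and a union bound over the net give the bound $C_A(\sqrt{m|I|}+Q)L$ for the root of the moment. Markov's inequality for the $L$-th power finishes the proof.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the events of Proposition \ref{prop:apriori} and Lemma \ref{lem:band}. At $R=m^\beta$, both definitions of $K$ give $K=m^{2/(3d)}$ and $K^n=k$. Since $R\lessapprox m^\beta$, we always have $K\lessapprox m^{2/(3d)}$ and $K^n\lessapprox k$. We also have $\lambda\lessapprox R^{-2}$ and $k\eta^2\ge1$, and comparison with $F=0$ gives $\lambda R\le1$. Put $P\coloneqq P_R(g)$, and define the gain of the minimizer by
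\[
 \Gamma\coloneqq-Z_R(g)-m\lambda P=\max_\phi\bigl(-Z_R(\phi)-m\lambda P_R(\phi)\bigr)\ge0.
\]

\emph{Step 1: the gain is large.} We claim that there is a constant $C_0$ such that
\begin{equation}\label{eq:gain}
 k\eta^2\ge L^{C_0}\quad\Longrightarrow\quad\Gamma\ge L^{-C_0}k\eta^2.
\end{equation}
Suppose first that $m\lambda\ge\sqrt{kK^n}$. Then $k\eta^2\le4(m\lambda)^2/k$, so the hypothesis gives $m\lambda\ge L\sqrt k$ if $C_0\ge3$. Take $\phi=\tau f$ with $\tau=c\,m\lambda/k\le1$, so that $P_R(\phi)=-\tau[f]$. By \eqref{eq:competitor} and Lemma \ref{lem:band}(a), for small $c$,
\[
 \Gamma\ge\tau\bigl(m\lambda[f]-C\sqrt{kL}-Ck\tau\bigr)\gtrsim(m\lambda)^2/k.
\]

Suppose now that $m\lambda<\sqrt{kK^n}$, so that $k\eta^2\le4K^n$. Choose a dyadic $M\asymp KL^{-C'}$, where $C'$ is a large constant. Then $M^n\le k$. If $C_0$ is large compared with $C'$, then also $M^n\ge L^2$ and $K>1$. Let $\phi$ be given by Lemma \ref{lem:band}(c).

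If $f$ is polyhedral, then $\sqrt kK^{-3/2}=m/R^2\gtrapprox m\lambda$. For large $C'$, we get
\[
 m\lambda P_R(\phi)\le m\lambda[\phi]\lesssim m\lambda M^{n+3/2}\sqrt{L/k}\le M^n/L.
\]
If $f$ is round, then $K^{n+3/2}=R\sqrt k$. For large $C'$, we get $|p_\phi|\le Rp_0$ on $\Theta$, so $Rp-p_\phi\ge0$ for $|b|\le b_*$. Using $\int p_\phi=0$ and $\int p=[f]$, we obtain
\[
 P_R(\phi)\le\int_\Theta|Rp-p_\phi|-R[f]\le2\int_{|b|>b_*}|p_\phi|\lesssim M^{2-4n}\le\frac1m.
\]
The last inequality holds because $M\ge m^{1/(2n+4)}$. In both cases $\Gamma\gtrsim M^n$, which proves \eqref{eq:gain}.

\emph{Step 2: a decomposition of $g$.} If $f$ is polyhedral, let $\nu$ be a minimal representation of $Rf-g$. If $f$ is round, let $\nu$ be a minimal representation of $-g$. In both cases, $\|\nu\|\lessapprox R$, and $g+\int\varrho_\theta\,d\nu$ lies in the range of every $\Pi_h$. For dyadic $h\in[m^{-1/4},h_0]$, we therefore have
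\[
 g=\sum_l\langle g,e_l\rangle e_l-\int(\varrho_\theta-\Pi_h\varrho_\theta)\,d\nu(\theta).
\]
Set $r_0\coloneqq(mR)^{-1/3}\le h$ and $r(\theta)\coloneqq\max\{r_0,\min\{h,\delta(\theta)\}\}$. Let $\mathcal D_{h,R}$ consist of the functions
\[
 \frac{c\,e_l}{1+h^{-n/2}k^{-1/2}}\qquad\text{and}\qquad\frac{c\,(\varrho_\theta-\Pi_h\varrho_\theta)}{r(\theta)^{3/2}},\quad\theta\in\Theta,
\]
where $c$ is a small constant. By Lemma \ref{lem:proj}, their $L^2$ norms are at most $1$, and their uniform norms are at most
\begin{equation}\label{eq:Q}
 Q\coloneqq\max\bigl\{\min\{h^{-n/2},\sqrt k\},\,(mR)^{1/6}\bigr\}\le\sqrt k.
\end{equation}
The second family is Lipschitz in $\theta$ with a constant polynomial in $m$, so $\mathcal D_{h,R}$ has a $1/m$-net of polynomial size. By Lemma \ref{lem:proj} again, $g\in\mathcal D_{h,R}(CT_h)$, where
\[
 T_h\coloneqq\bigl(h^{-n/2}+h^{-n}k^{-1/2}\bigr)\|g\|_1+W_h,\qquad W_h\coloneqq\int r(\theta)^{3/2}\,d|\nu|(\theta).
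\]

\emph{Step 3: an upper bound for the gain.} The terms of $Z_R(g)$ with $R|t_i|>2$ are nonnegative. For the other terms, consider
\[
 \varphi(x,v)\coloneqq\Ind\{R|t|\le2\}\bigl(\ell(R|t|+yv)-\ell(R|t|)\bigr).
\]
Integration in $t$ gives $m\int\varphi(x,g(u))\,d\mu=kE^2/4$, where $E\ge0$ is defined by
\[
 E^2\coloneqq\int H(g)\,d\omega,\qquad H(v)\coloneqq\begin{cases}v^2,&|v|\le1,\\2|v|-1,&|v|>1.\end{cases}
\]
We apply Lemma \ref{lem:dev} for all admissible $h$, all $R$ in a grid of mesh $m^{-3}$, and all dyadic $T\in[1/m,m^C]$. These are polynomially many choices, and $T_h$ is polynomially bounded. Rounding $R$ to the grid changes $Z_R(g)$ by $\mathcal O(m^{-2})$, and it changes $k$ and $r_0$ by factors $1+o(1)$. Thus, with high probability, for all minimizers and all $h$,
\[
 Z_R(g)\ge\tfrac15kE^2-CL\sqrt k\,T_h-1.
\]
By Lemma \ref{lem:cert}(a), $P\ge P_+-C\|g\|_1$. Hence
\begin{equation}\label{eq:basic}
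 \Gamma+\tfrac15kE^2+m\lambda P_+\le Cm\lambda\|g\|_1+CL\sqrt k\,T_h+1.
\end{equation}

It remains to estimate $W_h$. If $f$ is round, then $W_h\lessapprox h^{3/2}R$. Let $f$ be polyhedral. Since $|v|\le\sqrt{H(v)}+H(v)$, every measurable $A\subset B$ satisfies
\begin{equation}\label{eq:huber}
 \int_A|g|\,d\omega\le\sqrt{\omega(A)}\,E+E^2.
\end{equation}
For $r\le h$, Lemma \ref{lem:cert}(b), \eqref{eq:huber}, and the trivial bound by $\|\nu\|$ give
\[
 r^{3/2}|\nu|(\{\delta\ge r\})\lesssim r^{3/2}P_++E+\min\{r^{-1/2}E^2,\,r^{3/2}\|\nu\|\}
 \le h^{3/2}P_++E+E^{3/2}\|\nu\|^{1/4}.
\]
Sum this over the $\mathcal O(L)$ dyadic $r\in[r_0/2,h]$. The set $\{\delta<r_0\}$ contributes at most $r_0^{3/2}\|\nu\|\lessapprox k^{-1/2}$ to $W_h$. Therefore
\begin{equation}\label{eq:W}
 W_h\lessapprox h^{3/2}P_++E+E^{3/2}R^{1/4}+k^{-1/2}.
\end{equation}
As $R\le k$, we have $\sqrt k(E+E^{3/2}R^{1/4})\le(kE^2)^{1/2}+(kE^2)^{3/4}$. By Young's inequality, these two terms can be absorbed into the left-hand side of \eqref{eq:basic}, at the cost of an additive power of $L$.

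Put $U\coloneqq P_+$ in the polyhedral case and $U\coloneqq R$ in the round case. We have shown that, for a constant $C_1$ independent of $h$,
\begin{equation}\label{eq:allh}
 \Gamma+kE^2+m\lambda P_+\le L^{C_1}\Bigl(\bigl(m\lambda+\sqrt kh^{-n/2}+h^{-n}\bigr)\|g\|_1+\sqrt kh^{3/2}U+1\Bigr).
\end{equation}

\emph{Step 4: the choice of $h$.} We claim that
\begin{equation}\label{eq:U}
 \sqrt kK^{-3/2}U\lessapprox\Gamma+m\lambda P_+.
\end{equation}
If $f$ is polyhedral and $\lambda\ge m^{-2\beta}$, this follows from $\sqrt kK^{-3/2}\le m/R^2\approx m\lambda$. In the remaining cases, $U\lessapprox R$ and $R\sqrt k\approx K^{n+3/2}$, so the left-hand side is $\lessapprox K^n\le k\eta^2$. In these cases, $K$ is at least a fixed positive power of $m$. So \eqref{eq:gain} applies and gives \eqref{eq:U}.

Now take a dyadic $h\asymp K^{-1}L^{-C''}$, which lies in $[m^{-1/4},h_0]$. If $C''$ is a large constant, then by \eqref{eq:U} the term $L^{C_1}\sqrt kh^{3/2}U$ is at most half of the left-hand side of \eqref{eq:allh}. Also, $h^{-n}\approx K^n\lessapprox\sqrt{kK^n}$. We obtain a constant $C_2$ such that
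\begin{equation}\label{eq:key}
 \Gamma+kE^2+m\lambda P_+\le L^{C_2}\bigl(k\eta\|g\|_1+1\bigr).
\end{equation}

\emph{Step 5: the upper bound.} We have $\|g\|_1\lessapprox E$. For $E\le1$, this follows from \eqref{eq:huber}. For $E>1$, it follows from the bound $\|g\|_1\lessapprox1$ of Proposition \ref{prop:apriori}. Inserting it into \eqref{eq:key} and using $k\eta^2\ge1$, we get
\begin{equation}\label{eq:upper}
 \|g\|_1\lessapprox E\lessapprox\eta,\qquad m\lambda P_+\lessapprox k\eta^2.
\end{equation}

\emph{Step 6: the lower bound when $k\eta^2\ge2L^{C_0+C_2}$.} In this case, \eqref{eq:gain} and \eqref{eq:key} give
\[
 k\eta\|g\|_1\ge L^{-C_0-C_2}k\eta^2-1\ge\tfrac12L^{-C_0-C_2}k\eta^2.
\]
Hence $\|g\|_1\gtrapprox\eta$.

\emph{Step 7: the lower bound when $k\eta^2<2L^{C_0+C_2}$.} Here $K\lessapprox1$. So $f$ is polyhedral, $R\lessapprox m^{1/3}$, and $\lambda\approx R^{-2}$. Moreover, $m/R^3\approx(m\lambda)^2/k\lessapprox1$. Consequently,
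\[
 R\approx m\lambda\approx\sqrt k\approx1/\eta\approx m^{1/3}.
\]
We use Step 2 with $h=h_0$. By \eqref{eq:W} and \eqref{eq:upper}, $T_{h_0}\lessapprox m^{-1/3}$. By \eqref{eq:Q}, $Q\lessapprox m^{2/9}$.

Adding a linear function of $u$ to $F$ does not change the penalty. The subgradient condition therefore gives numbers $\alpha_i\in[0,1]$ with $\sum_i\alpha_iy_iu_i=0$, where $\alpha_i=1$ if $y_iF(x_i)<1$ and $\alpha_i=0$ if $y_iF(x_i)>1$. Put $s_i\coloneqq\bigl|R|t_i|-1\bigr|$. If $\alpha_i\ne\Ind\{R|t_i|<1\}$, then $s_i\le|g(u_i)|$. By Lemma \ref{lem:band}(b),
\begin{equation}\label{eq:flips}
 \frac{\sqrt k}L\lesssim\#\{i:s_i\le|g(u_i)|\}\le\#\{i:s_i\le m^{-2/5}\}+\sum_\varepsilon\frac1\varepsilon\sum_{i:\,\varepsilon<s_i\le2\varepsilon}|g(u_i)|,
\end{equation}
where $\varepsilon$ runs over the $\mathcal O(L)$ numbers $2^jm^{-2/5}\le3R$ with $j\ge0$.

The first term on the right is $\lessapprox m^{4/15}$ by \eqref{eq:count}. The condition $\varepsilon<s_i\le2\varepsilon$ confines $|t_i|$ to an interval $I$ with $m|I|\lesssim k\varepsilon$, whose endpoints we may take in the grid of mesh $m^{-3}$. Apply Lemma \ref{lem:dev} to $\varphi(x,v)=\Ind_I(|t|)|v|$, with a union bound over these intervals and the choices in Step 3. With high probability, the term of \eqref{eq:flips} belonging to $\varepsilon$ is at most $Ck\|g\|_1$ plus a remainder that is
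\[
 \lessapprox\varepsilon^{-1}m^{-1/3}\bigl(\sqrt{k\varepsilon}+m^{2/9}\bigr)\lessapprox m^{1/5}+m^{13/45}.
\]
The exponents $4/15$, $1/5$, and $13/45$ are all smaller than $1/3$, whereas $\sqrt k/L\approx m^{1/3}$. So \eqref{eq:flips} forces $k\|g\|_1\gtrapprox m^{1/3}$, that is, $\|g\|_1\gtrapprox\eta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:poly} and \ref{thm:round}]
By Proposition \ref{prop:apriori} and Theorem \ref{thm:main},
\[
 \err(F)\approx\frac\eta R=\lambda+\sqrt{\frac{K^n}{mR}},\qquad R\approx R_\lambda.
\]
If $f$ is round, the square root equals $(mR)^{-(n+3)/(4n+6)}$. This is the formula of Theorem \ref{thm:round}. That formula is at least $m^{-\beta}$ for all $\lambda$, and it is $\approx m^{-\beta}$ for $\lambda\le m^{-2\beta}$.

Let $f$ be polyhedral. For $\lambda\ge m^{-2/3}$, we have $K\approx1$, and the square root is $\approx m^{-1/2}\lambda^{1/4}\le\lambda$. For $\lambda\le m^{-2/3}$, it is
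\[
 \approx m^{-2/3}\bigl(R_\lambda m^{-1/3}\bigr)^{(d-2)/2}\ge\lambda.
\]
Substituting $R_\lambda=\lambda^{-1/2}$ and $R_\lambda=m^\beta$ gives the other two cases of Theorem \ref{thm:poly}.
\end{proof}

\end{document}
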